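\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Outpost}{\textsc{Outpost}\xspace}
\newcommand{\Providence}{\textsc{Providence}\xspace}
\newcommand{\Minerva}{\textsc{Minerva}\xspace}
\newcommand{\BRAVO}{\textsc{Bravo}\xspace}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{\Large\bf \Outpost: a One-Round Ballot Polling Audit,\\ and the Tradeoff Between Rounds and Real Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statewide ballot polling audit proceeds in rounds of communication between the state and its counties, and the usual way to save rounds is to draw more ballots. We ask what rounds are needed for if each county may decide from its own sample when to stop drawing. We consider two-candidate contests with reported county tallies and sampling with replacement, and we require certification with probability one when those tallies are right.

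For a single contest, rounds are not needed to save ballots. Our risk-limiting audit \Outpost has one round. As the margin $m$ tends to zero, its expected sample size is at most $1+O(m)$ times that of ballot-by-ballot \BRAVO, for any number of counties.

Rounds are needed to save time. For $K\to\infty$ counties of equal size and equal reported share, a fixed risk limit, and $m\le K^{-1/2}$, we find the least expected real time of an $r$-round audit, including its leading constant. The parallel speedup has order $\ln K/(\ln\ln K)^2$ with one round, $K/\ln K$ with two, $K/\ln\ln K$ with three, and so on. A speedup of order $K$ takes $\ln^*K\pm O(1)$ rounds. We also show that, when $d$ contests are audited together, a one-round audit can need more ballots than a two-round audit by a factor of order $\min\{\ln d,\ln(1/\alpha)\}$, where $\alpha$ is the risk limit.
\end{abstract}

\section{Introduction}
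Paper ballots allow an election outcome to be checked without trusting the software that computed it. A risk-limiting audit (RLA) \cite{RLA} makes the check on a random sample, and confirms a wrong outcome with probability at most a chosen limit $\alpha$. In a statewide contest the decision belongs to the state, while the ballots are stored in the counties. This paper is about how often the two must talk.

\subsection{Background}
The ballot polling audit \BRAVO \cite{bravo} needs about $2\ln(1/\alpha)/m^2$ ballots on average to confirm a correctly reported margin $m$. This figure assumes a decision after every ballot, which is impractical across a state. Real audits draw ballots in rounds. \Minerva \cite{minerva} is designed for a predetermined schedule of rounds, and \Providence \cite{prov} lets each round size depend on the earlier samples.

Along with \Providence, Broadrick, Vora and Zag\'orski \cite{prov} introduced two measures of the cost of an audit. \emph{Person-hours} add up the work of all counties. \emph{Real time} charges each round only for its slowest county, since counties work in parallel. Both measures include an overhead for each round, which comes from the exchange between the state and the counties. Their simulations show the resulting tradeoff: small rounds multiply the overhead, and large rounds waste ballots.

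\subsection{Open Questions in the Literature}
In the audits above, a county is told at the start of a round how many ballots to draw. But the county sees its ballots as it draws them, and acting on what it sees takes no communication. The state could send a stopping rule in place of a number. Once this is allowed, how much does an audit gain from additional rounds, in each of the two cost measures? We have not found this question in the auditing literature.

It is not obvious that one round can be efficient. No county sees the statewide sample, and the reported loser may have carried many counties. A wrong outcome may come from a large error in one county or from small errors in all of them. Moreover, with $K$ counties, a typical county may draw only a $1/K$ fraction of the ballots that it would need to detect such a small error reliably.

\subsection{Our Contributions}
Our results concern two-candidate contests, sampling with replacement, and audits that certify with probability one when the reported county tallies are right. We provide the following.
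\begin{enumerate}
\item The one-round RLA \Outpost, for any number and sizes of counties (Theorem~\ref{thm:risk}). For fixed $\alpha$, its expected sample size is at most $1+O(m)$ times that of ballot-by-ballot \BRAVO. If the county shares are bounded away from $0$ and $1$, no number of rounds improves on it by more than a factor $1+O(m)$ (Theorem~\ref{thm:ballots}).
\item The asymptotically exact tradeoff between the maximum number of rounds and the expected real time, for fixed $\alpha$, $K\to\infty$ identical counties and $m\le K^{-1/2}$ (Theorem~\ref{thm:time}). This is our main result. Every one-round audit loses almost all the benefit of parallel work, and a second round recovers all but a logarithmic factor.
\item For $d\ge2$ independent contests with margin $m\le1/4$, at least $8\ln(1/\alpha)$ identical counties and $\alpha\le1/4$, a proof that the best one-round audit draws $\Theta(\ln(1/\alpha)\ln d/m^2)$ ballots on average. Two rounds need only $O(\ln(d/\alpha)/m^2)$ (Theorem~\ref{thm:contests}).
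\end{enumerate}

\subsection{Organization}
Section~\ref{sec:related} covers earlier work and the model. Section~\ref{sec:outpost} presents \Outpost. Section~\ref{sec:time} treats real time and Section~\ref{sec:contests} treats several contests. We conclude in Section~\ref{sec:conc}. Supporting lemmas are in Appendix~\ref{sec:proofs}.

\section{Related work}\label{sec:related}
The closest work is \cite{prov}, from which we take the two cost measures. Stratified audits \cite{suite,stratified} allow for an arbitrary allocation of error among strata, and combine the strata's samples centrally to decide whether to continue. ONEAudit \cite{oneaudit} uses reported subtotals to reduce sample sizes, also with a central stopping decision. Bernoulli ballot polling \cite{bbp} lets polling places sample independently at a preset rate, and escalates if the combined sample is insufficient.

Tests with few stages and a single observer are studied by Lorden \cite{lorden} and Bartroff \cite{bartroff}. Local stopping rules are familiar in decentralized testing \cite{mei,fellouris}, where the hypotheses are simple, the number of sensors is fixed and the error probabilities tend to zero. Here the null hypothesis is composite, the risk limit is fixed and the number of counties is unbounded. Tao, Zhang and Zhou \cite{tao} study rounds against parallel speedup for a different problem, best-arm identification. Iterated logarithms arise in the expected cost of certifying equality with few messages \cite{brody}. The upper bound in Theorem~\ref{thm:time}(b) uses the same idea of making each more expensive stage correspondingly rare.

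The building block of \Outpost is classical. Lemma~\ref{lem:probe} is the idle-time identity for Lindley's recursion \cite{lindley}, a relative of Tak\'acs's ballot theorem \cite{takacs}, combined with Kingman's inequality \cite{kingman}. Its case $t=1/2$ is the random walk that Nacu and Peres \cite{nacu} use to double the bias of a coin. Checking a total with the help of untrusted partial sums, and never rejecting a true claim, are both themes in proofs of proximity \cite{gur,arnon}.

We now describe the model. There are $K$ counties, and county $c$ holds a fraction $w_c$ of the ballots. The reported winner has reported share $p_c\in(0,1)$ and true share $\mu_c$ there. The reported margin $m>0$ is given by $\sum_cw_cp_c=(1+m)/2$. The outcome is \emph{wrong} if $\sum_cw_c\mu_c\le1/2$. A ballot drawn in county $c$ has value $1$ with probability $\mu_c$ and $0$ otherwise, independently of all other draws. The hypothesis $H_a$ is that $\mu_c=p_c$ for all $c$. We write $\P_a$ and $\E_a$ for probability and expectation under it.

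\begin{definition}[$r$-round audit]
A random seed is drawn at the start. In round $j$ the state sends each county $c$ a stopping time $T_{c,j}\in\{0,1,\dots,\infty\}$ for a fresh sequence of that county's ballots. The choice of stopping times may depend on the seed and on all samples from earlier rounds. Each county reports its sample when it stops. When all have reported, the state outputs Correct, orders a hand count, or, if $j<r$, begins another round.
\end{definition}

The rounds of \Providence are the special case in which each $T_{c,j}$ is a number. A county that never stops plays the same role as a run of \BRAVO that never stops. In practice it is interrupted and a hand count follows, which cannot increase the risk.

\begin{definition}[Complete $\alpha$-RLA]
An audit is an $\alpha$-RLA if it outputs Correct with probability at most $\alpha$ for every $(\mu_c)$ for which the outcome is wrong. It is \emph{complete} if it outputs Correct with probability one under $H_a$.
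\end{definition}

Completeness is the usual requirement of zero error of the second kind \cite{minerva}. Our two cost measures are the number of ballots and the real time, the latter in units of the time to draw one ballot:
\[
N=\sum_j\sum_cT_{c,j},\qquad D=\sum_j\max_cT_{c,j}.
\]
We write $\KL(p\|q)$ for the Bernoulli relative entropy, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The $k$-fold iterated logarithm is $\ln^{(k)}$, with $\ln^{(0)}K=K$, and $\ln^*K$ is the least $k$ with $\ln^{(k)}K\le1$.

\section{\Outpost}\label{sec:outpost}
We use a local experiment whose probability of ever finishing is at most a \emph{linear} function of the true share. Linearity makes the allocation of error among counties irrelevant.

\subsection{Definition}
\begin{definition}[Probe]
A probe with target $t\in(0,1)$ takes a head start $U$, uniform on $(0,t)$, and draws ballots $X_1,X_2,\dots$ in one county. It finishes at the first $n\ge1$ with
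\[
U+X_1+\dots+X_n\ge tn .
\]
\end{definition}

\begin{definition}[\Outpost]
Let $s_c=\sqrt{p_c(1-p_c)}$ and $s=\sum_cw_cs_c\le1/2$. Set
\[
t_c=\Big(p_c-\frac{m s_c}{4s}\Big)^+,\qquad \bar t=\sum_cw_ct_c,\qquad R=\Big\lceil\frac{\ln(1/\alpha)}{\ln(1+m/2)}\Big\rceil .
\]
The state assigns $R$ probes independently, each going to county $c$ with probability $w_ct_c/\bar t$. County $c$ runs its probes in turn, with target $t_c$, independent head starts and fresh ballots. It reports when all of them have finished. The state outputs Correct when every county has reported.
\end{definition}

The assignments and head starts come from the seed, so this is a one-round audit. Note that $\bar t\ge1/2+m/4$.

\subsection{Risk-Limiting Property: Proof}
\begin{lemma}\label{lem:probe}
Let $T$ be the length of a probe with target $t$ in a county with true share $\mu$. Then $\P[T<\infty]\le\mu/t$. If $\mu>t$, then
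\[
\E T\le1+\frac{\mu(1-\mu)}{2t(\mu-t)}.
\]
\end{lemma}
\begin{proof}
Let $S_n=\sum_{i\le n}(X_i-t)$ and $G_n=\max_{1\le i\le n}S_i\ge-t$. For $n\ge1$ we have $T>n$ exactly when $U<G_n^-$, so $\P[T>n]=\E G_n^-/t$.

The first claim is trivial if $\mu\ge t$. If $\mu<t$, the walk has bounded steps and negative drift, so $G=\sup_nG_n$ is integrable. Also $G=X_1-t+(G')^+$, where $G'$ has the law of $G$. Taking expectations gives $\E G^-=t-\mu$. Hence $\P[T=\infty]=1-\mu/t$.

Now let $\mu>t$ and $W_n=\max_{0\le i\le n}(-S_i)$. Then
\[
W_n-W_{n-1}=\Big(\max_{0\le i<n}(S_n-S_i)\Big)^-,
\]
which has the law of $G_n^-$, by reversing the first $n$ ballots. Summing over $n$ gives $\E T=1+\E W_\infty/t$. Kingman's inequality \cite{kingman} states that a random walk from $0$ whose steps have mean $-\varepsilon<0$ and variance $v$ has expected supremum at most $v/(2\varepsilon)$. Apply it to $-S_n$.
\end{proof}

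\begin{theorem}\label{thm:risk}
\Outpost is a complete one-round $\alpha$-RLA. It outputs Correct with probability one whenever $\mu_c>t_c$ for all $c$.
\end{theorem}
\begin{proof}
Give each probe its own independent sequence of ballots. If the outcome is wrong, Lemma~\ref{lem:probe} shows that each probe finishes with probability at most
\[
\sum_{c:\,t_c>0}\frac{w_ct_c}{\bar t}\cdot\frac{\mu_c}{t_c}\le\frac1{2\bar t}\le\frac1{1+m/2}.
\]
So all $R$ finish with probability at most $\alpha$. If $\mu_c>t_c$ for all $c$, as is the case under $H_a$, every probe has finite expected length.
\end{proof}

\subsection{Efficiency}
\begin{theorem}\label{thm:ballots}
For any number and sizes of counties, \Outpost satisfies
\begin{equation}\label{eq:ballots}
\E_aN\le R\Big(1+\frac{8s^2}{m(2+m)}\Big).
\end{equation}
Fix $\alpha$ and $\kappa>0$, and suppose that all $p_c\in[\kappa,1-\kappa]$. As $m\to0$, this bound is $(1+O(m))\,8s^2\ln(1/\alpha)/m^2$, and every complete $\alpha$-RLA, with any number of rounds, has
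\[
\E_aN\ge(1-O(m))\,\frac{8s^2\ln(1/\alpha)}{m^2}.
\]
The implied constants depend only on $\alpha$ and $\kappa$.
\end{theorem}
\begin{proof}
If $t_c>0$ then $p_c-t_c=ms_c/(4s)$. By Lemma~\ref{lem:probe}, the expected length of a randomly assigned probe is at most
\[
1+\sum_{c:\,t_c>0}\frac{w_ct_c}{\bar t}\cdot\frac{2s\,s_c}{t_c\,m}\le1+\frac{2s^2}{m\bar t},
\]
which gives \eqref{eq:ballots}. For the lower bound take $\mu_c=p_c-ms_c/(2s)$. This is a statewide tie, and $\KL(p_c\|\mu_c)=(1+O(m))\,m^2/(8s^2)$ in every county. Apply Lemma~\ref{lem:wald} to the event that the audit outputs Correct.
\end{proof}

By Lemma~\ref{lem:wald}, ballot-by-ballot \BRAVO draws at least $\ln(1/\alpha)/\KL(\frac{1+m}2\|\frac12)$ ballots on average. Since $s\le1/2$, the bound \eqref{eq:ballots} is at most $1+O(m)$ times this, whatever the county shares. Table~\ref{tab} gives examples. On average, \Outpost certifies after about half as many ballots as a first round of \Providence that stops with probability $0.96$.

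\begin{table}[h]
\centering
\begin{tabular}{|c|r|r|r|}
\hline
margin & ballot-by-ballot \BRAVO & \Outpost & first round of \Providence\\
 & (mean, at least) & (mean, at most) & (stopping probability)\\
\hline
0.05 & 1{,}841 & 1{,}929 & 3{,}815 (0.960)\\
0.03 & 5{,}116 & 5{,}246 & 10{,}607 (0.961)\\
0.01 & 46{,}050 & 46{,}433 & 95{,}491 (0.962)\\
\hline
\end{tabular}
\caption{Ballots drawn under $H_a$ with $\alpha=0.1$. The \Outpost column is \eqref{eq:ballots} at the worst case $s=1/2$. The last column is from Table~2 of the October 2022 version of \cite{prov}.}
\label{tab}
\end{table}

\section{Real time}\label{sec:time}
A single team needs time of order $1/m^2$ to perform an audit, so one would hope for order $1/(Km^2)$ from $K$ counties. A local stopping rule, however, can keep one county busy long after the others are done. We show how much of this loss is unavoidable.

Throughout this section $w_c=1/K$ and $p_c=p=(1+m)/2$. The risk limit must still hold for all true shares, equal or not. Let $D_r$ be the infimum of $\E_aD$ over all complete $r$-round $\alpha$-RLAs.

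\begin{theorem}\label{thm:time}
Fix $\alpha\in(0,1)$, and let $K\to\infty$ with $0<m\le K^{-1/2}$.
\begin{enumerate}
\item[(a)] $\displaystyle D_1=(1-\alpha+o(1))\,\frac{(\ln\ln K)^2}{2m^2\ln K}$.
\item[(b)] For each fixed $r\ge2$, $\displaystyle\ D_r=(1-\alpha+o(1))\,\frac{2\ln^{(r-1)}K}{Km^2}$.
\item[(c)] For all $r$, $D_r=\Omega(1/(Km^2))$. This order is attained with $\ln^*K+O(1)$ rounds, and attaining it requires at least $\ln^*K-O(1)$ rounds.
\end{enumerate}
\end{theorem}

The factor $1-\alpha$ has a simple source. Given a complete audit with risk $\varepsilon<\alpha$, the state can skip the sampling with probability $\alpha-\varepsilon$ and output Correct. For the upper bounds in (a) and (b) it therefore suffices to obtain the stated time, without this factor, for every fixed risk $\varepsilon>0$.

The lower bounds use only the hypothesis $H_0$ that every county is tied, with probability $\P_0$ and expectation $\E_0$. Let $\ell_n$ be the likelihood ratio of $H_0$ to $H_a$ for $n$ ballots, which is the reciprocal of the \BRAVO ratio. Put
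\[
J=\frac18\Big(\ln\frac{1+m}{1-m}\Big)^2=(1+o(1))\frac{m^2}2 .
\]
The steps of $\ln\ell_n$ have range $\sqrt{8J}$. Hoeffding's lemma \cite{hoeffding} shows that $\KL(p\|\frac12)$ and $\KL(\frac12\|p)$ are at most $J$. It also shows that $\ell_n^\gamma e^{-\gamma(1+\gamma)nJ}$ is a supermartingale under $H_0$ for $\gamma>0$. By Ville's inequality,
\begin{equation}\label{eq:ville}
\P_0\big[\ln\ell_n\ge(1+\gamma)nJ+b\text{ for some }n\big]\le e^{-\gamma b}\qquad(\gamma,b>0).
\end{equation}

\subsection{One round}
The fastest one-round audit has every county draw a short sample, and lets a county continue only if that sample is extreme. Such samples occur because there are many counties, and they carry far more evidence than typical samples of the same size.

\begin{proof}[Proof of Theorem~\ref{thm:time}(a), upper bound]
Fix $\theta\in(0,1/4)$ and $\varepsilon\in(0,1)$. Let $\bar\Phi$ be the standard normal tail, and define $n$, $z$ and $u$ by
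\[
n=\Big\lceil\frac{(1+2\theta)^2(\ln\ln K)^2}{2m^2\ln K}\Big\rceil,\qquad K\bar\Phi(z)=\frac1{\ln K},\qquad u=m\sqrt n .
\]
Then $z\sim\sqrt{2\ln K}$, $u\to0$ and $zu=(1+2\theta+o(1))\ln\ln K$.

Each county draws $n$ ballots, and is \emph{flagged} if at most $np-z\sqrt n/2$ of them are for the winner. An unflagged county stops. A flagged county runs $\lceil8\ln(2/\varepsilon)/m\rceil$ probes with target $t=p-m/4$ and then stops. The state outputs Correct when all have stopped.

Write $\mu_c=p-\rho_cm/2$, and let $f(\rho_c)$ be the probability of a flag. The function $f$ is increasing. Cram\'er's theorem \cite[Ch.~VIII]{petrov} states that the binomial tail at $x\ge0$ standard deviations is $(1+o(1))\bar\Phi(x)$ if $x=o(n^{1/6})$, uniformly for success probabilities bounded away from $0$ and $1$. Here $n\ge K/\ln K$ for large $K$. For fixed $\rho$ the standard deviation is $(1-O(m^2))\sqrt n/2$, and $z^2m^2\to0$. Therefore
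\begin{equation}\label{eq:flag}
Kf(\rho)\sim K\bar\Phi(z-\rho u)\sim\frac{e^{\rho zu}}{\ln K}=(\ln K)^{(1+2\theta)\rho-1+o(1)} .
\end{equation}

Under $H_a$ the expected number of flags is $Kf(0)\sim1/\ln K$. By Lemma~\ref{lem:probe}, a flagged county draws $O(1/m^2)$ further ballots on average. So the audit is complete, and
\[
\E_aD\le n+O\big(1/(m^2\ln K)\big)=(1+o(1))\,n .
\]

If the outcome is wrong then $\sum_c\rho_c\ge K$, and so $\sum_c(\rho_c-1+\theta)^+\ge\theta K$. At least one of the following must then hold:
\begin{enumerate}
\item[(i)] some county has $\rho_c\ge\ln K$;
\item[(ii)] at least $\theta K/(2\ln K)$ counties have $\rho_c\ge3$;
\item[(iii)] at least $\theta K/6$ counties have $\rho_c\ge1-\theta$.
\end{enumerate}
In case (i) that county is flagged with probability $1-o(1)$ by Chebyshev's inequality, since $u\ln K-z\to\infty$. In cases (ii) and (iii) the expected number of flags among the counties named tends to infinity, by \eqref{eq:flag} and $(1+2\theta)(1-\theta)>1$. Flags are independent. So in every case, with probability $1-o(1)$ uniformly in $(\mu_c)$, some county with $\rho_c\ge3/4$ is flagged.

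That county has $\mu_c/t\le1-m/8$, so its probes all finish with probability at most $\varepsilon/2$. The risk is thus at most $\varepsilon$ for large $K$. Finally let $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(a), lower bound]
Fix $\theta\in(0,1-\alpha)$ and a complete one-round $\alpha$-RLA with $\E_aD<\infty$. By Lemma~\ref{lem:forced}, under $H_0$ some county fails to stop with probability at least $1-\alpha$. Hence, with probability at least $1-\alpha-\theta$, the seed selects stopping times $T_1,\dots,T_K$ with
\[
\sum_c\P_0[T_c=\infty]\ge\theta .
\]
Fix such a seed. The $T_c$ are now independent. We claim that for large $K$ their maximum $M$ satisfies
\[
\E_aM\ge(1-\theta)n^*,\qquad\text{where}\quad n^*=\frac{(1-\theta)^2(\ln\ln K)^2}{4J\ln K}.
\]
Averaging over the seed and letting $\theta\to0$ then completes the proof.

Lemma~\ref{lem:max} with $A=\ln(1/\theta)$ gives an integer $n_0$ with
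\begin{equation}\label{eq:split}
\E_aM\ge(1-\theta)\Big(n_0+\frac1A\sum_c\E_a(T_c-n_0)^+\Big).
\end{equation}
If $n_0\ge n^*$ we are done, so suppose that $n_0<n^*$. Let $g_c\in[0,1]$ be the conditional probability under $H_0$ that $T_c=\infty$, given the county's first $n_0$ ballots. Apply Lemma~\ref{lem:wald} conditionally on those ballots, to the event that the county stops. This gives
\[
J\,\E_a(T_c-n_0)^+\ge\E_a[-\ln(1-g_c)]\ge\E_ag_c .
\]

Now use \eqref{eq:ville} with $\gamma=2\ln K/((1-\theta)\ln\ln K)$ and $b=\frac12\ln\ln K$. We have $(1+\gamma)n_0J+b\le(1-\theta/2)\ln\ln K+o(1)$. So for $\Lambda=2(\ln K)^{1-\theta/2}$ and large $K$,
\[
\P_0[\ell_{n_0}>\Lambda]\le K^{-1/(1-\theta)}=o(1/K).
\]
It follows that $\theta\le\sum_c\E_0g_c\le\Lambda\sum_c\E_ag_c+o(1)$. By \eqref{eq:split},
\[
J\,\E_aM\ge\frac{(1-\theta)(\theta-o(1))}{A\Lambda}.
\]
The right side has order $(\ln K)^{-1+\theta/2}$, so it exceeds $Jn^*$ for large $K$. This proves the claim.
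\end{proof}

\subsection{Several rounds}
For fixed $r\ge2$ put $\lambda_j=\ln^{(r-j)}K$, so that $\lambda_{j+1}=e^{\lambda_j}$ and $\lambda_r=K$. The upper bound needs local stopping only in the last round.

\begin{proof}[Proof of Theorem~\ref{thm:time}(b) and (c), upper bounds]
Measure time in units of $2/(Km^2)$. In a \emph{fixed round} of size $x$ and level $\beta$, each county draws $\lceil2x/(Km^2)\rceil$ fresh ballots, making $n$ in all. The state outputs Correct if the winner's share of these is at least $\frac12+\sqrt{\ln(1/\beta)/(2n)}$. The round takes time at most $x+1$. By Hoeffding's inequality its risk is at most $\beta$ for every wrong outcome. If $x\ge\ln(1/\beta)$, it fails to certify under $H_a$ with probability at most
\[
\exp\Big(-\big(\sqrt x-\sqrt{\ln(1/\beta)}\big)^2\Big).
\]
A round of \Outpost with fixed risk has expected time $O(K)$, by \eqref{eq:ballots} and $D\le N$.

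For (b), fix $\theta>0$. Let round $j<r$ be a fixed round of size $(1+\theta)\lambda_j$ and level $\varepsilon/r$, and let round $r$ be \Outpost with risk $\varepsilon/r$. This is a complete $\varepsilon$-RLA. For large $K$, round $j+1$ is reached with probability at most $e^{-\lambda_j}=1/\lambda_{j+1}$, and then takes expected time $O(\lambda_{j+1})$. The total is $(1+\theta)\lambda_1+O(1)$.

For (c), use fixed rounds of sizes $x_j$ and levels $e^{-x_j/4}$, where $x_{j+1}=e^{x_j/8}$. Take $x_1$ to be a large constant, so that the levels sum to at most $\alpha/2$. Replace the first round of size at least $K$ by \Outpost with risk $\alpha/2$, and end there. Round $j+1$ is reached with probability at most $e^{-x_j/4}$, so the expected time is $x_1+1+\sum_jO(e^{-x_j/8})=O(1)$. Since $x_{j+1}/16\ge e^{x_j/16}$, there are at most $\ln^*K+O(1)$ rounds.
\end{proof}

For the lower bounds we must allow arbitrary stopping rules in every round. The key fact is Lemma~\ref{lem:short}: a round that is fast under $H_a$ also ends under $H_0$, with high probability, after few ballots. It can therefore collect little evidence for $H_0$, and this limits how long the state can afford to make the next round.

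\begin{proof}[Proof of Theorem~\ref{thm:time}(b) and (c), lower bounds]
Take a complete $r$-round $\alpha$-RLA with $C=KJ\,\E_aD<\infty$. By Lemma~\ref{lem:wald} and $N\le KD$ we have $C\ge\ln(1/\alpha)$, which is the first claim of (c).

If round $j$ is begun, let $x_j$ be $KJ$ times the conditional expectation under $H_a$ of $\max_cT_{c,j}$, given the seed and the earlier samples. Otherwise let $x_j=0$. This is a function of the rules sent out, so it is also defined under $H_0$. We have $\sum_j\E_ax_j=C$. Put $y_j=x_1+\dots+x_j$. When the first $j$ rounds end, let $Z_j$ be the log likelihood ratio of $H_0$ to $H_a$ for their ballots. Set $y_0=Z_0=0$.

Fix $\eta\in(0,1/4)$ and let $B\ge1$. Consider three events under $H_0$.
\begin{enumerate}
\item Every round that is begun with $x_j\le K^{1-\eta}$ ends, after at most $(1+\eta)x_j/J$ ballots in all. By Lemma~\ref{lem:short}, this fails with probability $O(rK^{-\eta/2})$.
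\item Whenever the first $j$ rounds end after $n$ ballots in all, $Z_j\le(1+\eta)nJ+B/\eta$. Listed round by round and county by county, the ballots form an initial segment of a sequence of fair coin tosses. So by \eqref{eq:ville} this fails with probability at most $e^{-B}$.
\item Every round that is begun has $x_j\le BCe^{Z_{j-1}}$. This fails in round $j$ with probability
\[
\E_a\big[e^{Z_{j-1}};\ x_j>BCe^{Z_{j-1}}\big]\le\frac{\E_ax_j}{BC},
\]
and so in some round with probability at most $1/B$.
\end{enumerate}
Call their intersection $\mathcal G$. On $\mathcal G$, if $x_1,\dots,x_j\le K^{1-\eta}$, then
\begin{equation}\label{eq:rec}
x_{j+1}\le BC\exp\big((1+\eta)^2y_j+B/\eta\big).
\end{equation}
If $\mathcal G$ holds and all $x_j\le K^{1-\eta}$, then every round ends, and the audit outputs Correct by Lemma~\ref{lem:forced}.

For (b) we may assume that $C\le\lambda_1$. Take $B=\sqrt{\lambda_1}$, so that $\P_0[\mathcal G]=1-o(1)$. Suppose that $\mathcal G$ holds and $x_1\le(1-4\eta)\lambda_1$. We show by induction that $y_j\le(1-4\eta)\lambda_j$ and $x_j\le K^{1-\eta}$ for all $j\le r$, once $K$ is large. The case $j=1$ holds because $\lambda_1\le\ln K$. Since $(1+\eta)^2(1-4\eta)\le1-2\eta$, inequality \eqref{eq:rec} gives
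\[
x_{j+1}\le\lambda_1^{3/2}\exp\big((1-2\eta)\lambda_j+\sqrt{\lambda_1}/\eta\big)\le\lambda_{j+1}^{1-\eta}\le K^{1-\eta}.
\]
Also $y_{j+1}\le\lambda_j+\lambda_{j+1}^{1-\eta}\le(1-4\eta)\lambda_{j+1}$, which completes the induction.

The audit therefore outputs Correct in this case, and the risk limit forces
\[
\P_0[x_1\le(1-4\eta)\lambda_1]\le\alpha+o(1).
\]
As $x_1$ depends only on the seed, it has the same law under $H_a$. Hence $C\ge\E_ax_1\ge(1-\alpha-o(1))(1-4\eta)\lambda_1$. Letting $\eta\to0$ proves (b).

For (c), suppose that $C\le C_0$ for a constant $C_0$, and that $r\le\ln^*K$. Take $\eta=1/5$ and a constant $B$ such that $\P_0[\mathcal G]>\alpha$ for large $K$. Put $F(y)=y+BC_0e^{2y+5B}$. If the $r$-fold iterate satisfied $F^{(r)}(0)\le K^{4/5}$, then \eqref{eq:rec} would give $y_j\le F^{(j)}(0)\le K^{4/5}$ for all $j\le r$ on $\mathcal G$. The risk would then exceed $\alpha$. So $F^{(r)}(0)>K^{4/5}$.

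The function $F$ is increasing, and $3F(y)\le e^{3y}$ for all $y$ above a constant. Hence $\ln^*F^{(r)}(0)\le r+O(1)$, and $r\ge\ln^*K-O(1)$.
\end{proof}

\section{Several contests}\label{sec:contests}
A second round also saves ballots when many contests are audited together. Let each ballot be a vector in $\{0,1\}^d$, with one coordinate per contest. There are $K$ counties of equal size. Under $H_a$, in every county, the coordinates are independent with mean $p=(1+m)/2$. The output Correct now confirms all $d$ outcomes. It must have probability at most $\alpha$ whenever at least one outcome is wrong.

\begin{theorem}\label{thm:contests}
Let $d\ge2$, $m\le1/4$, $\alpha\le1/4$ and $K\ge8\ln(1/\alpha)$. The infimum of $\E_aN$ over complete one-round $\alpha$-RLAs is
\[
\Theta\Big(\frac{\ln(1/\alpha)\,\ln d}{m^2}\Big).
\]
There is a complete two-round $\alpha$-RLA with $\E_aN=O(\ln(d/\alpha)/m^2)$. All implied constants are absolute.
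\end{theorem}
\begin{proof}
\emph{Lower bound.} Choose a contest $i$ uniformly. In each county independently, with probability $1/2$, lower the winner's share in that contest to $p-2m$, keeping the coordinates independent. The outcome is wrong if at least $K/4$ counties are changed. By Hoeffding's inequality this fails with probability at most $e^{-K/8}\le\alpha$. So the audit outputs Correct with probability at most $2\alpha$.

Given the seed, let $g_{c,i}$ be the probability that county $c$ never stops if contest $i$ is changed there. Unchanged counties stop almost surely. By Lemma~\ref{lem:forced}, the probability of Correct given the seed and $i$ is
\[
\prod_c(1-g_{c,i}/2)\ge2^{-\sum_cg_{c,i}} .
\]
By Lemma~\ref{lem:many}, the mean of $\sum_cg_{c,i}$ over $i$ and the seed is at most $126m^2\E_aN/\ln d$. Jensen's inequality now gives
\[
\E_aN\ge\frac{\ln d}{126m^2}\,\log_2\frac1{2\alpha}.
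\]

\emph{One round.} The state assigns $\lceil10\ln(1/\alpha)/m\rceil$ independent tests, and outputs Correct when all have finished. A test picks a uniform county and a tolerance $\tau$ uniform on $[m/8,1]$. It finishes at the first $n\ge\tau^{-2}$ at which all $d$ sample shares are at least $p-\tau$.

Suppose that the outcome of some contest is wrong, and write its county shares as $p-\Delta_c$. The $\Delta_c$ average at least $m/2$. Let $X_k$ be the vote in that contest on the $k$th ballot of a test in county $c$. If $\Delta_c\ge2\tau$, the test can finish only when the supermartingale
\[
\exp\Big(4\tau\sum_{k\le n}(X_k-p+\Delta_c)-2\tau^2n\Big)
\]
is at least $e^2$. This has probability at most $e^{-2}$. So a test fails to finish with probability at least
\[
\frac{1-e^{-2}}K\sum_c\Big(\frac{\Delta_c}2-\frac m8\Big)^+\ge\frac m{10},
\]
and the risk is at most $\alpha$.

Under $H_a$, a test outlasts $n\ge\tau^{-2}$ draws with probability at most $de^{-2n\tau^2}$. Its expected length given $\tau$ is therefore $O(\tau^{-2}\ln d)$. Since $\E\tau^{-2}=8/m$, the bound follows.

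\emph{Two rounds.} Draw $\lceil8\ln(2d^2/\alpha)/m^2\rceil$ ballots, each from a uniform county, and output Correct if all $d$ shares are at least $p-m/4$. By Hoeffding's inequality this has risk at most $\alpha/2$, and fails to certify under $H_a$ with probability at most $1/d$. If it fails, run the one-round audit with risk $\alpha/2$.
\end{proof}

\section{Conclusion}\label{sec:conc}
The two cost measures of \cite{prov} give different answers to the question of what rounds are for. In a single contest, local stopping rules remove the tradeoff between ballots and rounds, up to a factor $1+O(m)$. They cannot remove the tradeoff between real time and rounds, which Theorem~\ref{thm:time} determines for many identical counties.

Some limits should be kept in mind. Theorem~\ref{thm:time} concerns a cap on the number of rounds, not their expected number. Its error terms decay slowly, so it is not a numerical forecast for any particular state. \Outpost requires each county to follow the selection order, and we have not charged for reopening storage containers. It is also sensitive to local errors: if a county's true share is below its target, the audit may fail to certify a correct statewide outcome. The real-time tradeoff for counties of unequal size remains open.

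\appendix
\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem:forced}
Whatever the true votes, a complete $r$-round audit almost surely outputs Correct on the event that every round it begins also ends.
\end{lemma}
\begin{proof}
For almost every seed, the audit outputs Correct with probability one under $H_a$. Every finite collection of draws has positive probability under $H_a$. So for such a seed, no finite run of the audit ends in any other way.
\end{proof}

The next lemma is Wald's bound \cite{wald} in the form we need.

\begin{lemma}\label{lem:wald}
Consider a sequential procedure that draws $N_c$ ballots in county $c$. Let $\mathcal F$ be an event on which it terminates, determined by the seed and the sample, with $\P_a[\mathcal F]=1$. If $\mu_c\in(0,1)\setminus\{p_c\}$ for all $c$, then
\[
\sum_c\E_aN_c\cdot\KL(p_c\|\mu_c)\ge-\ln\P_\mu[\mathcal F].
\]
\end{lemma}
\begin{proof}
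We may assume that the left side is finite. By Wald's identity it equals $-\E_aZ$, where $Z$ is the final log likelihood ratio of $\mu$ to $H_a$. By Jensen's inequality, $\P_\mu[\mathcal F]=\E_ae^Z\ge e^{\E_aZ}$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $T_1,\dots,T_K$ be independent nonnegative integer variables whose maximum $M$ has finite mean, and let $\pi(n)=\sum_c\P[T_c>n]$. For $A>0$, let $n_0$ be the least $n\ge0$ with $\pi(n)\le A$. Then
\[
\E M\ge(1-e^{-A})\Big(n_0+\frac1A\sum_c\E(T_c-n_0)^+\Big).
\]
\end{lemma}
\begin{proof}
By independence and then concavity,
\begin{equation}\label{eq:pi}
\P[M>n]\ge1-e^{-\pi(n)}\ge(1-e^{-A})\min\{1,\pi(n)/A\}.
\end{equation}
Sum over $n\ge0$.
\end{proof}

\begin{lemma}\label{lem:short}
In the setting of Section~\ref{sec:time}, fix $\eta\in(0,1/4)$. Let $T_c$ be a stopping time for the ballots of county $c$, let $M=\max_cT_c$, and suppose that $\bar M=\E_aM\le K^{-\eta}/J$. Then
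\[
\P_0\Big[\sum_cT_c>(1+\eta)K\bar M\Big]=O(K^{-\eta/2}),
\]
with an implied constant depending only on $\eta$.
\end{lemma}
\begin{proof}
We may assume that $K$ is large and $\bar M>0$. Let $n_1=\lfloor K^\eta\bar M\rfloor\le1/J$. Apply \eqref{eq:ville} with $\gamma=4/\eta$ and $b=\frac\eta2\ln K-1-\gamma$ to get $\P_0[\ell_{n_1}>K^{\eta/2}]=O(K^{-2})$. So for any function $h\ge0$ of one county's first $n_1$ ballots,
\begin{equation}\label{eq:change}
\E_0h\le K^{\eta/2}\,\E_ah+O(K^{-2})\max h .
\end{equation}

Markov's inequality gives $\P_a[M>n_1]\le K^{-\eta}$. By the first inequality in \eqref{eq:pi}, $\sum_c\P_a[T_c>n_1]\le2K^{-\eta}$. Applying \eqref{eq:change} in each county and summing,
\[
\P_0[M>n_1]=O(K^{-\eta/2}).
\]

Next apply Lemma~\ref{lem:max} under $H_a$, with $A$ defined by $(1-e^{-A})^{-1}=1+\eta/2$. It gives $n_0\le(1+\eta/2)\bar M$ and $\sum_c\E_a(T_c-n_0)^+=O(\bar M)$. Let
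\[
Y=\sum_c\big(\min\{T_c,n_1\}-n_0\big)^+ .
\]
By \eqref{eq:change}, $\E_0Y=O(K^{\eta/2}\bar M+n_1/K)=O(K^{\eta/2}\bar M)$. Hence $\P_0[Y>\eta K\bar M/2]=O(K^{\eta/2-1})$.

Outside these two exceptional events, $\sum_cT_c\le Kn_0+Y\le(1+\eta)K\bar M$.
\end{proof}

\begin{lemma}\label{lem:many}
In the setting of Theorem~\ref{thm:contests}, let $T$ be a stopping time for one county's ballots. Let $\P_i$ be the law obtained from $H_a$ by lowering the mean of coordinate $i$ to $p-2m$. Then
\[
\frac1d\sum_{i=1}^d\P_i[T=\infty]\le\frac{126m^2\,\E_aT}{\ln d}.
\]
\end{lemma}
\begin{proof}
Let $L_{i,n}$ be the likelihood ratio of $\P_i$ to $\P_a$ after $\min\{n,T\}$ ballots. Under $H_a$ each ballot multiplies it by a factor with mean $1$ and variance $\chi=16m^2/(1-m^2)\le18m^2$. Put
\[
n_*=\Big\lfloor\frac{\ln d}{4\chi}\Big\rfloor,\qquad V_n=\frac1d\sum_i\E_a(L_{i,n}-1)^2 .
\]
Using $y^2\le2(y-1)^2+2$,
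\[
V_n-V_{n-1}=\frac\chi d\sum_i\E_a[L_{i,n-1}^2;\ T\ge n]\le2\chi V_{n-1}+2\chi\,\P_a[T\ge n].
\]
Since $V_0=0$, this gives $V_{n_*}\le2\chi e^{2\chi n_*}\E_aT\le2\chi\sqrt d\,\E_aT$.

The coordinates of each ballot are independent, so the martingales $L_{i,n}-1$ are orthogonal. Their average satisfies
\[
\E_a(\bar L-1)^2=\frac{V_{n_*}}d\le\frac{2\chi\,\E_aT}{\sqrt d},\qquad\text{where}\quad\bar L=\frac1d\sum_iL_{i,n_*}.
\]
Finally, $y\le\frac54+(y-1)^2$ for all $y$, and $\P_a[T>n_*]\le4\chi\,\E_aT/\ln d$ by Markov's inequality. As $\sqrt d\ge\ln d$,
\[
\frac1d\sum_i\P_i[T=\infty]\le\E_a[\bar L;\ T>n_*]\le\frac{5\chi\,\E_aT}{\ln d}+\frac{2\chi\,\E_aT}{\sqrt d}\le\frac{7\chi\,\E_aT}{\ln d}.\qedhere
\]
\end{proof}

\end{document}
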